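# Undetectably Learning Any Quantized One Hidden Layer ReLU Network From Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** One hidden layer ReLU networks can be learned from queries in polynomial time. The known algorithms ask highly correlated queries, so the owner of a network can catch them by monitoring its inputs. We show that efficient monitoring cannot protect a network whose weights are polynomially bounded integers, as they are after quantization. Under a planted $t$-SUM assumption, for every constant $c$ we give an algorithm with polynomial running time $T$ that learns any such network, and whose queries no circuit of size $T^c$ can distinguish from independent Gaussian samples. Under subexponential LWE, a single quasi-polynomial time algorithm does this for all $c$. Unconditionally, time $2^{\tilde O(\sqrt d)}$ in dimension $d$ suffices against computationally unbounded monitors. The algorithms tolerate noisy responses, need no separation or independence among the neurons, and extend to all slightly smoothed log-concave distributions. They rest on a structural theorem: every direction in which the network is noticeably nonlinear appears as a large Fourier coefficient on the low-order digits of the input.

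## 1 Introduction

Consider an unknown network

$$F(x)=\sum_{i=1}^k s_i\,\sigma(\langle w_i,x\rangle-b_i),\qquad \sigma(z)=\max(z,0),\quad x\in\mathbb R^d. \tag{1}$$

Learning $F$ from independent Gaussian examples appears to be intractable, even when the $w_i$ are small integer vectors. There are correlational statistical query lower bounds for weights in $\{0,\pm1\}$ [GGJ+20], and lattice-based hardness results for noisy labels [SZB21, GVV22, LZZ24]. In contrast, Chen, Klivans and Meka [CKM21] proved that a learner who chooses the inputs can learn every such network in polynomial time.

Their motivation was model extraction, and they raised the problem of finding provable safeguards, such as injecting noise into the responses. The gap between examples and queries suggests a further safeguard, which has been proposed in practice [JSMA19]. The owner watches each client's queries and cuts off any client whose queries do not look like natural data. An attacker who must resemble a passive learner might then be no stronger than one.

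We show that this hope fails for quantized networks, even when monitoring is combined with independent noise. We use a single size parameter $n$. Call $F$ *$n$-quantized* if every $w_i$ lies in $\mathbb Z^d$ and $d,k,\|w_i\|,|s_i|,|b_i|\le n$. The $s_i$ and $b_i$ are real, so each neuron has its own real scale and bias. Honest inputs come from an *$n$-regular* distribution $\mathcal D$ (Definition 2.1). Examples are the standard Gaussian, and any log-concave distribution with polynomially bounded moments perturbed by Gaussian noise of size $1/n$. Responses may carry independent mean-zero noise of variance up to $n$.

**Theorem 1.1.** *Assume the planted $t$-SUM assumption (Assumption 2.7). For every constant $c$ there is a non-adaptive query algorithm, with expected running time at most $T=n^{O_c(1)}$, such that the following hold for all large $n$, every $n$-quantized $F$ and every $n$-regular $\mathcal D$.*

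1. *With probability at least $1-1/n$, it outputs a one hidden layer ReLU network $F'$ with $\mathbb E_{x\sim\mathcal D}[(F(x)-F'(x))^2]\le 1/n$.*
2. *No circuit of size $T^c$, even one depending on $F$ and $\mathcal D$, distinguishes its queries from equally many independent samples of $\mathcal D$ with advantage $T^{-c}$.*

The monitor may therefore know the network and the attack, and may be far more powerful than the attacker. If it serves an honest client making that many queries with probability $p$, it serves the attacker with probability at least $p-T^{-c}$. With more time, we can use a standard lattice assumption or no assumption at all.

**Theorem 1.2.** *Guarantee 1 of Theorem 1.1 is also achieved by each of the following.*

- *(a) Under subexponential LWE (Assumption 2.8), a single algorithm with $T=2^{\mathrm{polylog}(n)}$ that satisfies guarantee 2 for every constant $c$.*
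- *(b) Unconditionally, an algorithm with time $n^{O(\sqrt d)}$ whose entire list of queries is within total variation distance $n^{-d}$ of independent samples of $\mathcal D$.*
- *(c) Unconditionally, for every $t\ge1$, an algorithm with time $n^{O(t)}$ in which any $t$ queries are within total variation distance $t2^{-n^3}$ of independent samples of $\mathcal D$.*

To our knowledge, these are the first provably undetectable extraction algorithms for worst-case neural networks.

### 1.1 Our Approach

Over a finite group, a query can be split into additive shares, any proper subset of which is uniform. The product of the responses at the shares still reveals the large Fourier coefficients of the target [HJ23]. Over $\mathbb R^d$ this hides nothing. If $t+1$ standard Gaussian vectors sum to zero, their average pairwise inner product is about $-d/t$, while independent vectors have inner products of order $\sqrt d$.

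We instead impose the relation only on the *low-order digits* of the queries, namely on $\theta x \bmod 2\pi$ for a large number $\theta$. Under $\mathcal D$ these digits are uniform, so they supply the missing finite group. The rest of each query is drawn honestly.

It may seem that a Lipschitz function should ignore these digits, and a very smooth one essentially does. A ReLU, however, has a kink, so its Fourier transform decays only like $\theta^{-2}$ along its weight direction $v$. When $v$ is an integer vector, $e^{\mathrm i\theta\langle v,x\rangle}$ is a character of the low-order digits. Thus $v$ appears as a Fourier coefficient of inverse polynomial size.

As in [CKM21], the main difficulty with worst-case networks is that neurons can cancel.

**Example 1.3.** Let $g(z)=2^{-k}\sum_{j=0}^k\binom kj\sigma(z-j\pi/\theta_0)$. For large $\theta_0$ this is very close to a single ReLU. Yet the Fourier transform of $g''$ has modulus $|\cos(\pi\theta/2\theta_0)|^k$, which is exponentially small throughout $[\theta_0/2,3\theta_0/2]$.

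We prove that $k$ kinks cannot cancel throughout $[\theta_0,4k\theta_0]$, however they are spaced, unless their combined contribution is nearly affine. Polynomially many values of $\theta$ therefore expose every direction that matters (Theorem 3.1). Section 4 recovers these directions from shared queries and finishes by regression. Section 5 hides each set of shares among many decoys, so that noticing the shares amounts to solving a subset sum problem.

### 1.2 Comparison to Previous Approaches

The algorithms of [CJM20, CKM21, DG21] locate kinks by taking finite differences along lines. The noise-tolerant algorithms of [DKKTZ24, Liu25] use strongly correlated queries. Recent work gives practical attacks on quantized networks [QNN26]. None of these is designed to resemble independent sampling. The closest to ours in spirit is that of Liu [Liu25], who also searches Fourier space for the directions of ridge functions.

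Undetectable querying was formalized as *covert learning* by Canetti and Karchmer [CK21], who treated parities and decision trees on the Boolean cube under LPN. Karchmer [Kar23] deduced that efficient monitoring cannot protect decision trees. As noted in [ACKM25], few covert algorithms have been found since. Monitoring is studied for language models in [Khi26], and [Dis27] gives a stateful defense for one concept class from LPN in the random oracle model.

Several of our tools are borrowed:

- Multiplying the responses at additive shares is due to Holmgren and Jawale [HJ23], who hide Boolean queries from small coalitions of servers.
- Concealing shares among unrelated messages goes back to [IKOS06].
- Lifting a uniform residue to a Gaussian is standard in lattice cryptography [MR07, GVV22].
- The search for large coefficients is that of [GL89, KM93].

The new step is Theorem 3.1. It brings ReLU networks, on continuous and non-product distributions, within reach of these tools.

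**Limitations and Societal Impact.** Theorem 1.1 is conditional. Its exponent is large and grows with $c$, so it does not give a practical attack, and it says nothing against tight limits on the number of queries. The running time is polynomial in the magnitude of the integer weights, not in their bit length. We do not handle arbitrary real weights, and Section 6 shows that no method of our type can. For defenders, this suggests that a proof of security for monitoring must use the precision of the weights.

## 2 Preliminaries

**Notation.** We assume that $n$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute unless subscripted. We write $\mathrm i=\sqrt{-1}$, $\|v\|$ for the Euclidean norm, and $\|f\|_{\mathcal D}=(\mathbb E_{\mathcal D}f^2)^{1/2}$. For a function $G$ on a finite abelian group and a character $\chi$, let $\widehat G(\chi)=\mathbb E_a[G(a)\overline{\chi(a)}]$. As in [CKM21], learners use real arithmetic and can sample Gaussians.

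### 2.1 Distributions, Oracles, and Monitors

**Definition 2.1.** A distribution $\mathcal D$ is *$n$-regular* if it is the law of $x=x_0+\rho\xi$, where $x_0\sim\mathcal D_0$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ are independent, $\rho\in[1/n,1]$ and $\mathbb E\|x_0\|^4\le n$, and if for every unit vector $u$ the density $p$ of $\langle u,x\rangle$ satisfies

$$p(z)\ge \tfrac1n\min\{\Pr[\langle u,x\rangle\le z],\ \Pr[\langle u,x\rangle\ge z]\}\quad\text{for all }z. \tag{2}$$

Condition (2) says that no hyperplane passes through a gap in the data. It holds whenever $\mathcal D_0$ is log-concave. Indeed, a log-concave density on $\mathbb R$ with standard deviation $s$ satisfies it with $\Omega(1/s)$ in place of $1/n$ [Bob99].

The learner knows $n$ and $\rho$ and receives unlabeled samples from $\mathcal D_0$. For the standard Gaussian we take $x_0=0$ and $\rho=1$. A query $x$ returns a value $y$, drawn independently from a law depending only on $x$, with mean $F(x)$ and variance at most $n$.

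**Definition 2.2.** A *monitor* is a Boolean circuit, each of whose inputs is a bit in a fixed finite-precision encoding of one coordinate of one query. Its *advantage* is the absolute difference between its acceptance probabilities on the learner's queries and on equally many independent samples of $\mathcal D$.

A monitor may have $F$ built in and compute the responses for itself. Monitors that interrupt a client midway are a special case.

### 2.2 Standard Facts

**Fact 2.3.** *If $Z$ is Gaussian in $\mathbb R^r$ with covariance $\succeq s^2\mathrm{Id}$ and $s\ge1$, then the density of $Z\bmod 1$ differs from $1$ by at most $(1+3e^{-2\pi^2s^2})^r-1$.*

*Proof.* Its Fourier coefficient at $a\in\mathbb Z^r$ has modulus at most $e^{-2\pi^2s^2\|a\|^2}$. Sum over $a\neq0$. ∎

For a finite abelian group $A$, a *planted $(t,M)$-instance* consists of $t$ lists of $M$ independent uniform elements of $A$, together with a target. The target is the sum of one uniformly chosen entry from each list.

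**Fact 2.4** (leftover hash lemma [HILL99]). *A planted $(t,M)$-instance is within total variation distance $\sqrt{|A|/M^t}$ of uniform on $A^{tM+1}$.*

The lemma applies because the sums for two different choices of entries are independent and uniform.

**Fact 2.5** ([GL89]). *Given oracle access to $f:\{0,1\}^r\to\{0,1\}$, one can in time $\mathrm{poly}(r,1/\eta)$ output a list that, with probability at least $1/2$, contains every $J\subseteq[r]$ with $|\widehat f(J)|\ge\eta$.*

**Fact 2.6** (reverse hypercontractivity, [MOS13, inequality (1.3)] with exponents $1/2$ and $-1$). *On a finite product probability space, let $\mathsf U$ be the noise operator that independently keeps each coordinate with probability $1/4$ and otherwise resamples it. Then every nonzero $f\ge0$ satisfies $\mathbb E[1/\mathsf Uf]\le(\mathbb E\sqrt f)^{-2}$.*

### 2.3 Hardness Assumptions

**Assumption 2.7** (planted $t$-SUM). *For every $c$ there are $t\in\mathbb N$ and $\delta\in(0,1)$ such that the following holds for all large $M$, with $L=\lceil M^\delta\rceil$. Given a planted $(t,M)$-instance over $\mathbb Z_{2^L}$, no circuit of size $M^c$ finds, with probability at least $1/2$, one entry per list so that the entries sum to the target.*

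This asks only that the exponent of the search problem be unbounded in $t$. For small $\delta$, the best algorithms we know take time $M^{\Omega(t)}$. Planted $t$-SUM at low density is studied in [ASSVV24], and an analogue over $\mathbb F_2$ is used in [CG24]. We do not claim that Assumption 2.7 follows from the usual conjecture for $O(t\log M)$-bit numbers.

**Assumption 2.8** (subexponential LWE). *There is $\nu\in(0,1/10]$ such that the following holds for all large $\lambda$ and every power of two $q\in[\lambda,2^{\lambda^\nu}]$. Let $s$ and the $a_i$ be uniform in $\mathbb Z_q^\lambda$, and let the $e_i$ be $\mathcal N(0,\lambda)$ rounded to integers, all independent. No circuit of size $2^{\lambda^{2/3}}$ distinguishes the pairs $(a_i,\langle a_i,s\rangle+e_i)$ from uniform pairs with advantage $2^{-\lambda^{2/3}}$.*

## 3 ReLU Networks at High Frequencies

Write each nonzero $w_i$ as an integer multiple of a primitive integer vector whose first nonzero entry is positive. We call these primitive vectors the *directions* of $F$. There are at most $k$ of them, no two are parallel, and each has norm in $[1,n]$. Using $\sigma(-z)=\sigma(z)-z$, we can write

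$$F(x)=\ell_0(x)+\sum_v g_v(\langle v,x\rangle),\qquad g_v(z)=\sum_{i\in I_v}c_i\,\sigma(z-\beta_i). \tag{3}$$

Here $I_v$ indexes the neurons parallel to $v$, $|\beta_i|\le n$, and $\sum_v\sum_{i\in I_v}|c_i|\le n^3$. The function $\ell_0$ is affine with coefficients bounded by $n^{O(1)}$. The goal of this section is the following.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\tau=n^{-C}$, and let $\Theta$ be the set of multiples of $n^{-C}$ in $[n^3,n^C]$. For every $n$-quantized $F$ and $n$-regular $\mathcal D$, there are a set $V$ of directions and an affine function $\ell$ with coefficients bounded by $n^C$ such that:*

1. *$\big\|F-\ell-\sum_{v\in V}g_v(\langle v,\cdot\rangle)\big\|_{\mathcal D}\le 1/(4n)$;*
2. *for each $v\in V$, some $\theta\in\Theta$ satisfies $\big|\mathbb E_{\mathcal D}[F(x)e^{-\mathrm i\theta\langle v,x\rangle}]\big|\ge\tau$.*

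Fix a direction $v$, and let $p$ be the density of $z=\langle v,x\rangle$. It is a mixture of Gaussians with standard deviation $\rho\|v\|\in[1/n,n]$. Differentiating the mixture gives

$$\|p\|_\infty,\quad \|p'\|_\infty,\quad \mathbb E z^4,\quad \int(1+|z|)\,|p^{(j)}(z)|\,dz\ \ (0\le j\le3)\quad\text{are all at most }n^{O(1)}. \tag{4}$$

Our main object is the exponential sum over the kinks in direction $v$,

$$S_v(\theta)=\sum_{i\in I_v}c_i\,p(\beta_i)\,e^{-\mathrm i\theta\beta_i}.$$

### 3.1 Isolating One Direction

At high frequencies along $v$, only the kinks in direction $v$ contribute to leading order.

**Lemma 3.2.** *There is an absolute constant $C_1$ such that for all $\theta\ge1$,*

$$\Big|\mathbb E[F(x)e^{-\mathrm i\theta\langle v,x\rangle}]+\theta^{-2}S_v(\theta)\Big|\le n^{C_1}\theta^{-3}.$$

*Proof.* We treat the terms of (3) separately. For a kink at $\beta$ in direction $v$, put $h(z)=(z-\beta)p(z)$. Then $h(\beta)=0$, $h'(\beta)=p(\beta)$ and $h''(\beta)=2p'(\beta)$. By (4), $h$ and its first three derivatives have $L^1$ norm at most $n^{O(1)}$. In particular $h,h',h''$ vanish at infinity. Integrating by parts three times gives

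$$\int_\beta^\infty h(z)e^{-\mathrm i\theta z}dz=-\frac{p(\beta)e^{-\mathrm i\theta\beta}}{\theta^2}+\frac{1}{(\mathrm i\theta)^3}\Big(2p'(\beta)e^{-\mathrm i\theta\beta}+\int_\beta^\infty h'''(z)e^{-\mathrm i\theta z}dz\Big).$$

So $g_v$ contributes $-\theta^{-2}S_v(\theta)$, up to an error of $n^{O(1)}\theta^{-3}$.

Let $v'$ be another direction, and let $v^\perp$ be the component of $v$ orthogonal to $v'$. Then

$$\|v^\perp\|^2=\frac{\|v\|^2\|v'\|^2-\langle v,v'\rangle^2}{\|v'\|^2}\ge n^{-2},$$

because the numerator is a positive integer. The component of $\xi$ along $v^\perp$ does not affect $\langle v',x\rangle$. Averaging over this component first gives

$$\big|\mathbb E[g_{v'}(\langle v',x\rangle)e^{-\mathrm i\theta\langle v,x\rangle}]\big|\le e^{-\theta^2\rho^2\|v^\perp\|^2/2}\;\mathbb E|g_{v'}(\langle v',x\rangle)|\le n^{O(1)}e^{-\theta^2/2n^4}.$$

Finally, conditioned on $x_0$, the affine term contributes

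$$e^{-\mathrm i\theta\langle v,x_0\rangle}\big(\ell_0(x_0)-\mathrm i\theta\rho^2\langle\nabla\ell_0,v\rangle\big)\,e^{-\theta^2\rho^2\|v\|^2/2}.$$

Since $\theta^4e^{-\theta^2/2n^4}=O(n^8)$, the affine term and the other directions contribute at most $n^{O(1)}\theta^{-3}$ in total. ∎

### 3.2 Kinks Cannot Cancel on a Wide Band

The next lemma needs no lower bound on the spacing of the kinks. Its proof is a discrete form of an argument used for pointwise bounds on exponential sums [BE00, EMM20].

**Lemma 3.3.** *For every $\theta_0>0$,*

$$\max_{\theta_0\le\theta\le4k\theta_0}|S_v(\theta)|\ \ge\ \frac1{\sqrt{2k}}\max_{|\theta|\le\theta_0}|S_v(\theta)|.$$

*Proof.* Let $U\subseteq\mathbb C^{2k}$ be the span of the vectors $(e^{-2\mathrm i\theta_0\beta_ij})_{j=1}^{2k}$ for $i\in I_v$. The orthogonal projector $\Pi$ onto $U$ has trace at most $k$, so $\Pi_{j_0j_0}\le1/2$ for some $j_0$. By Cauchy–Schwarz, every $f\in U$ satisfies $|f_{j_0}|^2\le\Pi_{j_0j_0}\|f\|^2$. Hence

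$$|f_{j_0}|^2\le\sum_{j\ne j_0}|f_j|^2.$$

Given $|\theta^*|\le\theta_0$, apply this to $f_j=S_v(\theta^*+2\theta_0(j-j_0))$, which defines a vector in $U$. Some $j\ne j_0$ has $|f_j|\ge|S_v(\theta^*)|/\sqrt{2k}$. The corresponding frequency has absolute value in $[\theta_0,4k\theta_0]$. Its sign is irrelevant, since real coefficients give $|S_v(-\theta)|=|S_v(\theta)|$. ∎

### 3.3 Nearly Affine Directions

It remains to handle directions for which $S_v$ is also small at low frequencies.

**Lemma 3.4.** *There is an absolute constant $C_2$ such that at least one of the following holds.*

1. *Some affine $\ell_v:\mathbb R\to\mathbb R$ with coefficients bounded by $n^{C_2}$ satisfies $\|(g_v-\ell_v)(\langle v,\cdot\rangle)\|_{\mathcal D}\le\gamma$, where $\gamma=1/(4n^2)$.*
2. *$|S_v(\theta)|\ge n^{-C_2}$ for some $|\theta|\le n^{C_2}$.*

*Proof.* Let $I=[z_-,z_+]$ be the interval between the $\zeta$-quantile and the $(1-\zeta)$-quantile of $z$, for a small $\zeta$ chosen next. Let $\ell_v$ agree with $g_v$ at $z_\pm$, and set $r=g_v-\ell_v$. This function is $2n^3$-Lipschitz and vanishes at $z_\pm$. The median $z_{\rm med}$ lies in $I$, so

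$$\mathbb E[r(z)^2\mathbf 1_{z\notin I}]\le4n^6\big(\mathbb E|z-z_{\rm med}|^4\big)^{1/2}(2\zeta)^{1/2}\le n^{O(1)}\sqrt\zeta.$$

Choose $\zeta=n^{-O(1)}$ so that this is at most $\gamma^2/2$. By Markov's inequality $|z_\pm|\le n^{O(1)}$, which bounds the coefficients of $\ell_v$. If $|r|\le\gamma/2$ on $I$, the first alternative holds.

Otherwise, take $z^*\in I$ with $|r(z^*)|>\gamma/2$. Define the $1$-Lipschitz tent function

$$K(\beta)=\frac{(\min(\beta,z^*)-z_-)\,(z_+-\max(\beta,z^*))}{z_+-z_-}\quad\text{for }\beta\in I,$$

with $K=0$ outside $I$. The interpolation error of $\sigma(z-\beta)$ at $z^*$ is $-K(\beta)$, so $r(z^*)=-\sum_{i\in I_v}c_iK(\beta_i)$.

By (2), $p\ge\zeta/n^2$ on $I$. Together with (4), this shows that $\phi=K/p$ is $n^{O(1)}$-Lipschitz and supported on $I$. Write $\phi(\beta)=\int\widetilde\phi(\theta)e^{-\mathrm i\theta\beta}d\theta$. Then $\|\widetilde\phi\|_\infty\le\|\phi\|_1\le n^{O(1)}$. By Cauchy–Schwarz and Plancherel,

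$$\int_{|\theta|>\theta_1}|\widetilde\phi(\theta)|\,d\theta\le\|\phi'\|_2\,\theta_1^{-1/2}\le n^{O(1)}\theta_1^{-1/2},$$

which also justifies the inversion formula. We now have

$$\frac\gamma2<\Big|\sum_{i\in I_v}c_ip(\beta_i)\phi(\beta_i)\Big|=\Big|\int\widetilde\phi(\theta)S_v(\theta)\,d\theta\Big|.$$

Since $|S_v|\le n^{O(1)}$ everywhere, there is $\theta_1=n^{O(1)}$ for which the range $|\theta|>\theta_1$ contributes at most $\gamma/4$. Therefore

$$\max_{|\theta|\le\theta_1}|S_v(\theta)|\ge\frac{\gamma}{8\theta_1\|\widetilde\phi\|_\infty}\ge n^{-O(1)}.\qquad∎$$

### 3.4 Putting the Pieces Together

*Proof of Theorem 3.1.* Let $V$ consist of the directions satisfying the second alternative of Lemma 3.4. Replacing $g_v$ by $\ell_v$ for all other directions costs at most $k\gamma\le1/(4n)$. This proves the first claim.

Let $v\in V$ and $\theta_0=n^{C_1+C_2+3}$. By Lemma 3.3, some $\theta\in[\theta_0,4n\theta_0]$ has $|S_v(\theta)|\ge n^{-C_2-1}$. Lemma 3.2 then gives

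$$\big|\mathbb E[F(x)e^{-\mathrm i\theta\langle v,x\rangle}]\big|\ge\theta^{-2}\big(n^{-C_2-1}-n^{-C_2-3}\big)\ge n^{-O(1)}.$$

The left side is Lipschitz in $\theta$ with constant $\mathbb E|F(x)\langle v,x\rangle|\le n^{O(1)}$. For large enough $C$, it is therefore at least $\tau$ at the nearest point of $\Theta$. ∎

## 4 Algorithm for Learning from Masked Queries

Section 4.1 turns the network into a function on a finite group. Section 4.2 gives indirect access to that function. Section 4.3 uses this access to find the directions in $V$, and Section 4.4 fits a network on them.

### 4.1 Tags

Let $q$ be a power of two with $n^2\le q\le n^{O(1)}$, to be fixed in Lemma 4.1. For $\theta\in\Theta$, the *tag* of $x$ is the string $a\in\Gamma=\{0,\dots,q-1\}^d$ with

$$a_j=\lfloor q\cdot\mathrm{frac}(\theta x_j/2\pi)\rfloor.$$

We give $\Gamma$ one of two group laws, and this section applies to both.

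- As $\mathbb Z_q^d$, digits are added separately. Put $\psi_j(a)=a_j/q$.
- As $\mathbb Z_{q^d}$, the string $a$ represents the integer $\sum_la_lq^{d-l}$. Put $\psi_j(a)=\sum_{l\ge j}a_lq^{j-1-l}$.

In both cases $\psi_j$ is a homomorphism to $\mathbb R/\mathbb Z$, and $\psi_j(a)\in[a_j/q,(a_j+1)/q)$. For $v\in\mathbb Z^d$, define the character $\chi_v(a)=\exp(2\pi\mathrm i\sum_jv_j\psi_j(a))$. If $x$ has tag $a$, then

$$|\chi_v(a)-e^{\mathrm i\theta\langle v,x\rangle}|\le2\pi\|v\|_1/q. \tag{5}$$

This is where it is essential that $v$ is an integer vector.

Let $B=\{-q/2,\dots,q/2-1\}$, and let $\Gamma_j$ be the subgroup of strings that vanish after position $j$. The restriction of $\chi_v$ to $\Gamma_j$ depends only on $v_1,\dots,v_j$, and the prefixes in $B^j$ index the characters of $\Gamma_j$ bijectively. In the cyclic case this holds because $\sum_{l\le j}v_lq^{l-1}$ runs through all residues modulo $q^j$.

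> **Algorithm 1: Embed$(\theta,a)$**
> 1. Draw $x_0\sim\mathcal D_0$.
> 2. For each $j\in[d]$, draw $x_j\sim\mathcal N((x_0)_j,\rho^2)$ repeatedly until $\lfloor q\cdot\mathrm{frac}(\theta x_j/2\pi)\rfloor=a_j$.
> 3. Return $x$.

Let $G_\theta(a)$ be the expected response to the query Embed$(\theta,a)$.

**Lemma 4.1.** *For a suitable $q$, the following hold.*

1. *If $\theta\in\Theta$ and $a$ is uniform, the output of Embed has density $1\pm2^{-n^3}$ with respect to $\mathcal D$.*
2. *For all $\theta\in\Theta$ and $a\in\Gamma$, Embed takes expected time $n^{O(1)}$, and the response has second moment at most $Y^2$ for some $Y=n^{O(1)}$.*
3. *For each $v\in V$, some $\theta\in\Theta$ satisfies $|\widehat G_\theta(\chi_v)|\ge\tau/2$.*

*Proof.* We have $\theta\rho\ge n^2$. Draw $x=x_0+\rho\xi$ and condition on $x_0$. By Fact 2.3, each value of a digit has probability $(1\pm3e^{-n^4/2})/q$, and the digits are independent. Embed samples $x$ from its conditional law given $x_0$ and the tag. Making the tag exactly uniform therefore changes the density by a factor $1\pm2^{-n^3}$. This proves the first claim.

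Each rejection step succeeds with probability at least $1/(2q)$. This bounds the running time. It also shows that the accepted value of $\xi_j$ has second moment at most $2q$. Since $|F(x)|\le n^{O(1)}(1+\|x\|)$, the second claim follows.

By the first claim and (5), $\widehat G_\theta(\chi_v)$ differs from $\mathbb E_{\mathcal D}[F(x)e^{-\mathrm i\theta\langle v,x\rangle}]$ by at most $(2^{-n^3}+2\pi\|v\|_1/q)\,\mathbb E_{\mathcal D}|F|$. Choose $q=n^{O(1)}$ to make this at most $\tau/2$, and apply Theorem 3.1. ∎

### 4.2 Masks and Virtual Queries

**Definition 4.2.** A *$(t,m)$-mask* is a distribution over vectors $u\in\Gamma^m$ together with distinct secret indices $j_1,\dots,j_t<m$. Writing $e=u_{j_1}+\dots+u_{j_t}+u_m$, we require that:

1. $u_{j_1},\dots,u_{j_t},e$ are independent, and the first $t$ of them are uniform;
2. $|\mathbb E\chi_v(e)|\ge1/2$ for all $v\in\mathbb Z^d$ with $\|v\|\le n$;
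3. the distribution can be sampled in expected time $m\cdot n^{O(1)}$.

> **Algorithm 2: VirtualQuery$(\theta,h)$**, for $h\in\Gamma$
> 1. Draw a fresh mask $(u,j_1,\dots,j_t)$ and add $h$ to $u_m$.
> 2. For each $j\in[m]$, query Embed$(\theta,u_j)$ and receive $y_j$.
> 3. Return $y_{j_1}\cdots y_{j_t}\,y_m$.

**Lemma 4.3.** *The output has second moment at most $Z^2$, where $Z=Y^{t+1}$. Its mean $H_\theta(h)$ satisfies $\widehat H_\theta(\chi)=\widehat G_\theta(\chi)^{t+1}\,\mathbb E\chi(e)$ for every character $\chi$.*

*Proof.* Given the mask, the responses are independent. This gives the moment bound, and also

$$H_\theta(h)=\mathbb E\Big[G_\theta\Big(h+e-\sum_{l\le t}u_{j_l}\Big)\prod_{l\le t}G_\theta(u_{j_l})\Big].$$

Expand the first factor in characters and use independence. The term for $\chi$ is $\widehat G_\theta(\chi)\,\chi(h)\,\mathbb E\chi(e)\cdot\widehat G_\theta(\chi)^t$. ∎

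### 4.3 Finding the Directions

Put $\mu=(\tau/2)^{t+1}/2$. By Lemmas 4.1 and 4.3, each $v\in V$ has $|\widehat H_\theta(\chi_v)|\ge\mu$ for some $\theta\in\Theta$. We find these coefficients one coordinate at a time. For a prefix $w\in B^j$, write $\chi_w$ for the corresponding character of $\Gamma_j$.

> **Algorithm 3: GetDirections**
>
> For each $\theta\in\Theta$, start from the empty prefix and do the following for $j=1,\dots,d$.
> 1. Draw $N_0$ independent uniform pairs $(h,a)\in\Gamma\times\Gamma_j$. For each, let $P$ be the product of VirtualQuery$(\theta,h)$ and VirtualQuery$(\theta,h+a)$.
> 2. For each $w\in B^j$ extending a surviving prefix, average $\mathrm{Re}(P\,\overline{\chi_w(a)})$ over these pairs.
> 3. Keep the $w$ whose average is at least $3\mu^2/4$, up to a limit of $2Z^2/\mu^2$ prefixes.
>
> Return the set $\mathcal L$ of all $v\in B^d$ with $\|v\|\le n$ that survive for some $\theta$.

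The arguments of the virtual queries do not depend on any response.

**Lemma 4.4.** *For a suitable $N_0=n^{O(t)}$, we have $V\subseteq\mathcal L$ with probability at least $1-1/(2n)$. Moreover $|\mathcal L|\le n^{O(t)}$.*

*Proof.* Since $H_\theta$ is real, $\mathbb E_h[H_\theta(h)H_\theta(h+a)]=\sum_\chi|\widehat H_\theta(\chi)|^2\chi(a)$. The average in Step 2 therefore has mean

$$W(w)=\sum_{v\in B^d\text{ extending }w}|\widehat H_\theta(\chi_v)|^2$$

and variance at most $Z^4/N_0$. The samples at level $j$ are independent of the candidates at that level, and there are $n^{O(t)}$ candidates in the whole run. By Chebyshev's inequality, some $N_0=n^{O(t)}$ makes every average accurate to $\mu^2/4$ with probability at least $1-1/(2n)$.

On this event, every prefix passing the threshold has $W(w)\ge\mu^2/2$. By Parseval, the weights at one level sum to at most $Z^2$, so the limit in Step 3 discards nothing. If $|\widehat H_\theta(\chi_v)|\ge\mu$, then every prefix of $v$ has weight at least $\mu^2$ and survives. ∎

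### 4.4 Regression Over the Recovered Directions

> **Algorithm 4: LearnCovertly**
> 1. Compute $\mathcal L$ with GetDirections.
> 2. Let $\Phi(x)$ be the vector of features $1$, $\sigma(\pm x_j)$ for $j\in[d]$, and $\sigma(\langle v,x\rangle-\beta)$ for $v\in\mathcal L$ and $\beta\in[-n,n]\cap n^{-5}\mathbb Z$.
> 3. Query $N_1$ independent samples of $\mathcal D$.
> 4. Minimize the empirical mean of $(\langle\alpha,\Phi(x)\rangle-y)^2$ over $\|\alpha\|_1\le R$, to within $1/(4n)$. Return $F'=\langle\alpha,\Phi\rangle$.

**Theorem 4.5.** *There are $R=n^{O(1)}$ and $N_1=n^{O(t)}$ such that, for any $(t,m)$-mask, LearnCovertly achieves $\|F-F'\|_{\mathcal D}^2\le1/n$ with probability at least $1-1/n$. It is non-adaptive, makes $N=n^{O(t)}$ virtual queries, and takes expected time $m\cdot n^{O(t)}$.*

*Proof.* Suppose $V\subseteq\mathcal L$. In the approximation from Theorem 3.1, round each $\beta_i$ to the grid. This changes the function by at most $n^{-2}$ pointwise. So some $\alpha^*$ with $\|\alpha^*\|_1\le R=n^{O(1)}$ satisfies $\|F-\langle\alpha^*,\Phi\rangle\|_{\mathcal D}\le1/(2n)$.

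Up to a term independent of $\alpha$, the loss $\|F-\langle\alpha,\Phi\rangle\|^2_{\mathcal D}$ equals

$$\alpha^\top\mathbb E[\Phi\Phi^\top]\alpha-2\langle\alpha,\mathbb E[y\Phi]\rangle.$$

Step 4 minimizes the same expression with empirical means. There are $n^{O(t)}$ entries in $\Phi\Phi^\top$ and $y\Phi$, each with second moment at most $n^{O(1)}$. By Chebyshev's inequality, $N_1=n^{O(t)}$ samples estimate all of them to within $1/(12nR^2)$, with probability at least $1-1/(2n)$.

Taking $R\ge1$, the two objectives then differ by at most $1/(4n)$ on the feasible set. Hence

$$\|F-F'\|_{\mathcal D}^2\le\frac1{4n^2}+\frac3{4n}\le\frac1n.$$

Step 4 is a convex quadratic program of size $n^{O(t)}$, and the other costs follow from Lemmas 4.1 and 4.4. ∎

## 5 Hiding the Queries

We first reduce undetectability to pseudorandomness of the mask, and then construct the masks.

### 5.1 From Monitors to Masks

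Let $Q$ be the total number of queries.

**Lemma 5.1.** *If a monitor of size $S$ has advantage $\eta$, then a circuit of size $S\cdot n^{O(1)}$ distinguishes $u$ from a uniform element of $\Gamma^m$ with advantage at least $(\eta-Q2^{-n^3})/N$. Also, if $u$ is within total variation distance $\kappa$ of uniform, then the list of queries is within $N\kappa+Q2^{-n^3}$ of $\mathcal D^{\otimes Q}$.*

*Proof.* Replace the $N$ masks by uniform vectors, one at a time. At the end, all tags are independent and uniform, whatever the arguments of the virtual queries. By Lemma 4.1, the list of queries is then within $Q2^{-n^3}$ of $\mathcal D^{\otimes Q}$. This proves the second claim.

For the first claim, some single replacement changes the acceptance probability by at least $(\eta-Q2^{-n^3})/N$. Implement each call to Embed in that batch by first drawing $x_0$, and then drawing one conditional sample for every coordinate and every possible digit. The tag then only selects entries from a table.

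By averaging, we can fix these tables, the arguments of the virtual queries, and all queries outside the batch, without reducing the advantage. After the fixed element $h$ is added to $u_m$, each input bit of the monitor is a function of at most one digit. Such a function takes $\mathrm{poly}(q)=n^{O(1)}$ gates. ∎

### 5.2 Masks from Planted Sums

Take a planted $(t,M)$-instance over $\Gamma$. Concatenate its lists and append the negative of the target. With the planted positions as secret indices, this is a $(t,tM+1)$-mask with $e=0$. We call it the *sum mask*.

Assumption 2.7 concerns search with constant success probability, whereas we need indistinguishability with small advantage. The next lemma bridges the gap. Its first step follows the method of [IN96], and related reductions appear in [ASSVV24].

**Lemma 5.2.** *There is an absolute constant $C_3$ with the following property. Suppose a circuit $\Delta$ of size $S$ distinguishes planted $(t,M)$-instances over $\mathbb Z_{2^L}$ from uniform with advantage $\eta$. Then a circuit of size $(SML2^t/\eta)^{C_3}$ solves these instances with probability at least $1/2$.*

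*Proof.* We first build a solver with small success probability. Let $J$ be the set of planted positions. Draw a second, independent array of $tM$ uniform elements. For a set $E$ of positions, let $f(E)$ be the output of $\Delta$ after the entries in $E$ are replaced by those of the second array. The target is left unchanged.

Fix $J$ and $E$. If they are disjoint, the modified instance is a planted instance with positions $J$. If they meet, it is uniform, because the target includes a uniform summand that has been discarded. Let $p_J$ and $p_0$ be the acceptance probabilities in the two cases. Then

$$\mathbb E\,\widehat f(J)=\mathbb E_{J,E}\Big[(-1)^{|E\cap J|}\big(p_0+(p_J-p_0)\mathbf 1_{E\cap J=\emptyset}\big)\Big]=2^{-t}(\mathbb E_Jp_J-p_0).$$

This has absolute value $2^{-t}\eta$. Since $|\widehat f|\le1$, we have $|\widehat f(J)|\ge2^{-t-1}\eta$ with probability at least $2^{-t-1}\eta$. Fact 2.5 now gives an algorithm $\mathcal A$ whose output list contains $J$ with probability at least $\alpha=2^{-t-2}\eta$.

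Next we amplify. An instance is described by three independent uniform objects: the planted positions, the planted values, and an *offset vector* $\omega$. For each list, $\omega$ records the differences between the other entries and the planted entry, in cyclic order from the planted position. Let $P(\omega)\in[0,1]$ be the success probability of $\mathcal A$ given $\omega$, so that $\mathbb EP\ge\alpha$.

Given an instance, transform it as follows.

1. Rotate each list by a uniformly random amount.
2. For each list, draw one uniform group element and add it to all entries of that list and to the target.
3. Replace each entry by a fresh uniform one, independently with probability $3/4$.

The first two steps refresh the planted positions and values and leave $\omega$ unchanged. The third spares all planted entries with probability $4^{-t}$. Conditioned on this, it acts on $\omega$ as the noise in Fact 2.6. So running $\mathcal A$ and undoing the rotations lists the original solution with probability at least $4^{-t}(\mathsf UP)(\omega)$.

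Since $\sqrt P\ge P$, Fact 2.6 gives $\mathbb E[1/\mathsf UP]\le\alpha^{-2}$. By Markov's inequality, $(\mathsf UP)(\omega)\ge\alpha^2/4$ for at least three quarters of the instances. Repeating $O(4^t/\alpha^2)$ times and checking all candidates therefore succeeds with probability above $1/2$. Fixing the best random choices gives the circuit. ∎

*Proof of Theorem 1.1.* Take $t$ and $\delta$ from Assumption 2.7 for the exponent $C_3(4c+5)$. Run LearnCovertly with the sum mask over $\Gamma=\mathbb Z_{q^d}$. Guarantee 1 is Theorem 4.5.

Let $M$ be a sufficiently large power of $n$, with exponent depending only on $t$ and $\delta$. Then the expected time is at most $T=M^2$. Moreover $M\ge\max(2N,2^t)$ and $L=\lceil M^\delta\rceil\ge d\log_2q$.

Suppose a monitor of size $T^c$ has advantage $T^{-c}$. For large $n$, Lemma 5.1 gives a circuit of size $M^{2c+1}$ that distinguishes planted instances over $\mathbb Z_{q^d}$ from uniform with advantage $M^{-2c-1}$. Since $q^d$ divides $2^L$, it does the same over $\mathbb Z_{2^L}$ by ignoring the high bits. Lemma 5.2 then gives a solver of size $M^{C_3(4c+5)}$, which contradicts the assumption. ∎

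### 5.3 Masks from LWE and Unconditional Masks

*Proof of Theorem 1.2.* We use $\Gamma=\mathbb Z_q^d$. By Theorem 4.5, it suffices to construct the masks and check how well they hide.

**(a)** Set $\lambda=\lceil(\log_2q)^{1/\nu}\rceil$, $t=\lceil\sqrt\lambda\rceil$, $M=q^{3t}$ and $m=tM+1$. Draw $(a_1,\dots,a_m)$ as in the sum mask, but over $\mathbb Z_q^\lambda$. Condition on the $t$ planted vectors being linearly independent modulo $2$, an event that fails with probability at most $2^{t-\lambda}$. By Fact 2.4, the result is within $2^{-\lambda/2}$ of uniform.

Draw a uniform matrix $X\in\mathbb Z_q^{d\times\lambda}$ and output

$$u_j=Xa_j+e_j\qquad(j\in[m]),$$

where the entries of the $e_j$ are independent LWE errors.

This is a mask. Since $q$ is a power of two, independence modulo $2$ makes $Xa_{j_1},\dots,Xa_{j_t}$ independent and uniform. So $u_{j_1},\dots,u_{j_t}$ are jointly uniform and independent of all the errors. The $t$ planted vectors and $a_m$ sum to zero, so $e$ is a sum of $t+1$ error vectors. For $\|v\|\le n$,

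$$\mathbb E\chi_v(e)\ge1-2\pi^2\,\mathbb E\langle v,e\rangle^2/q^2\ge1-O(n^2t\lambda/q^2)\ge1/2.$$

The running time is $T=2^{O(\sqrt\lambda\log q)}$. This is $2^{\mathrm{polylog}(n)}$ and is at most $2^{O(\lambda^{0.6})}$.

Suppose a monitor violates guarantee 2 for some constant $c$. By Lemma 5.1, there is a distinguisher for $u$ of size $2^{O_c(\lambda^{0.6})}$ and advantage $2^{-O_c(\lambda^{0.6})}$. Making the $a_j$ uniform changes its advantage by at most $2^{-\lambda/2}$. Each of the $d$ rows of $X$ is then the secret of an LWE instance. A hybrid argument over the rows contradicts Assumption 2.8.

**(b)** Use the sum mask with $t=\lceil\sqrt d\rceil$ and $M=q^{C_4t}$, for a large absolute constant $C_4$. The time is $n^{O(\sqrt d)}$. By Fact 2.4 and Lemma 5.1, the total variation distance is at most

$$n^{O(t)}q^{-(C_4-1)d/2}+Q2^{-n^3}\le n^{-d}.$$

**(c)** Use the sum mask with $M=1$. Condition on the arguments of the virtual queries. Different batches are independent, and any $t$ of the $t+1$ tags in a batch are independent and uniform. Now apply the first part of Lemma 4.1. ∎

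## 6 An Obstruction for Real Weights

We close by showing that integrality is necessary for any method like ours. Call a list of points *spread* if $\|x\|^2\in[0.9d,1.1d]$ for each point and $|\langle x,x'\rangle|\le d^{0.6}$ for each pair. A monitor can check this in quadratic time. Polynomially many independent standard Gaussians are spread with probability $1-e^{-\Omega(d^{0.2})}$.

**Proposition 6.1.** *There is a distribution over networks (1) with real weights, $O(d)$ neurons and parameters of size $O(d)$, with the following property. For any fixed spread list $x_1,\dots,x_r$ with $r\le d^{0.4}/3$, the values $F(x_1),\dots,F(x_r)$ are within total variation distance $2^{-\Omega(d)}$ of independent uniform elements of $[0,1/2]$.*

*Proof.* Draw $w\sim\mathcal N(0,\mathrm{Id})$. The vector $(\langle w,x_j\rangle)_{j\le r}$ is Gaussian, and its covariance is the Gram matrix of the points. By Gershgorin's theorem this matrix is $\succeq(d/2)\mathrm{Id}$. By Fact 2.3, the vector is within $2^{-\Omega(d)}$ of uniform modulo $1$.

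Condition on $\|w\|\le2\sqrt d$, which costs a further $2^{-\Omega(d)}$ and ensures $|\langle w,x_j\rangle|\le3d$. Take $F(x)=g(\langle w,x\rangle)$, where $g$ is a linear combination of $O(d)$ ReLUs that equals $\mathrm{dist}(z,\mathbb Z)$ on $[-3d,3d]$. ∎

GetDirections averages products of $2t+2$ responses at positions fixed in advance. For these networks and spread queries, every such product with $2t+2\le d^{0.4}/3$ behaves as it would on pure noise, whatever secret structure the queries have. This does not prove security against general attackers. Whether monitoring together with response noise can provably protect some one hidden layer network with real weights remains open.
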